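\documentclass[a4paper,11pt]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{rmk}{Remark}[section]
\newtheorem{exm}{Example}[section]
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\norm}[1]{\left\| #1 \right\|}
\newcommand{\ip}[1]{\left\langle #1 \right\rangle}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\law}{\operatorname{law}}

\begin{document}

\title[Steady-state convergence of the sampled output estimate]{Exact steady-state convergence rate of the sampled output estimate to the continuous-time estimate for nonlinear systems}
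\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A stationary system is measured in independent white Gaussian noise, either continuously or with sampling period $h$. We study the mean square discrepancy between the two optimal causal estimates of the noise-free output after an infinitely long observation time. The output is assumed to be an It\^o semimartingale satisfying moment conditions. The system may be nonlinear and infinite-dimensional, and no ergodicity, observability, or filter stability is assumed. We show that the discrepancy divided by $h^2$ has a limit in $[0,\infty]$ as $h\to0$. The limit is finite exactly when the noncausal smoother is mean square differentiable, and then it is one twelfth of the mean square error of estimating the derivative of the smoother from past measurements. This is the case for continuous outputs with a bounded diffusion coefficient and for finite Markov chains. For other outputs with jumps, the rate can drop to $h$, up to a logarithmic factor. For bounded continuous outputs with a bounded diffusion coefficient, we also find the leading term of the time-averaged error of Picard's approximate filter.
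\end{abstract}

\maketitle

\section{Introduction}

A filter is usually designed in continuous time, implemented with sampled data, and then left running. The accuracy that matters in this situation is obtained by first letting the observation time tend to infinity and only then refining the sampling. In this article we compute how much accuracy is lost in estimating the measured quantity when the limits are taken in this order.

The measurement is of the form
\begin{equation}\label{eq:system}
dy(t)=S_t\,dt+dw(t),
\end{equation}
where the \emph{noise-free output} $S$ is a stationary $\R^r$-valued process and $w$ is an independent standard Brownian motion. Any noise covariance $R>0$ is reduced to this case by multiplying $y$ by $R^{-1/2}$. Typically $S_t=Cz(t)$, where $z$ solves a linear or nonlinear stochastic evolution equation and the observation operator $C$ may be unbounded. All our assumptions concern $S$ only. With sampling period $h$ and $T=nh$, the estimates to be compared are
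\begin{equation}\label{eq:estimates}
\hat S_{T,n}:=\E\big(S_T\mid y(h),y(2h),\dots,y(nh)\big),\qquad
\hat S(T):=\E\big(S_T\mid y(s),\,0\le s\le T\big),
\end{equation}
and their steady-state discrepancy is
\begin{equation}\label{eq:loss}
\ell(h):=\lim_{n\to\infty}\E\big|\hat S_{nh,n}-\hat S(nh)\big|^2 .
\end{equation}
By orthogonality, $\ell(h)$ is also the increase in the mean square filtering error caused by sampling.

For linear Gaussian systems, rates for the discrepancy of the full state estimates were obtained by Aalto in \cite{Aalto1} and, for unbounded observation operators, in \cite{Aalto2}. With input noise, those bounds are at best of order $h$, and they grow with $T$. The discussion in \cite{Aalto2} leaves two matters open, the long time behaviour and the effect of approximate discretization. For finite-dimensional linear systems the first one is a question on Riccati equations, see \cite{Salgado} by Salgado \emph{et al.}

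For nonlinear diffusions on a fixed interval, a mean square error of order $h^2$ goes back to Picard \cite{Picard}. It was extended by Tanaka in \cite{Tanaka}, and higher order schemes were given by Crisan and Ortiz-Latorre in \cite{Crisan}. The asymptotic error due to sampling on a fixed interval was studied by Newton in \cite{Newton}. The constants in these results depend on the interval. Approximation over an infinite interval has been treated under additional ergodic or structural hypotheses, for example by Budhiraja and Kushner in \cite{BK} and, in discrete time, by Del Moral and Gerber in \cite{DMG}. For general signals, Liu and Han \cite{LiuHan} show that the sampled estimation error converges on a fixed interval, and Han and Shamai \cite{HanShamai} give rates for the mutual information.

Our main result relates $\ell(h)$ to the \emph{smoother} $\check S_t:=\E(S_t\mid y(s),\,s\in\R)$. Under the standing assumptions below, if $\check S$ has a mean square derivative $V$ at time zero, then
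\begin{equation}\label{eq:main}
\lim_{h\to0}\frac{\ell(h)}{h^2}=\kappa:=\frac1{12}\,\E\big|V-\E\big(V\mid y(s),\,s\le0\big)\big|^2 ,
\end{equation}
and otherwise the limit is infinite. Nothing is assumed about how fast the filter forgets old measurements. The formula is of the same kind as the relation between causal and noncausal errors found by Guo, Shamai, and Verd\'u in \cite{GSV}. It concerns the measured quantity, which is the whole state only if the whole state is measured. For unmeasured quantities no rate holds under our assumptions, see Section~\ref{sec:discussion}.

Section~\ref{sec:background} contains the main argument. The information that all discarded past data carry about the next sample is exchanged for a quantity involving a single sampling interval, and the latter can be computed from the smoother. In Section~\ref{sec:results} we prove \eqref{eq:main} and show that the smoother is differentiable for continuous outputs with a bounded diffusion coefficient and for finite Markov chains. We also construct an output with jumps for which $\ell(h)$ is almost of order $h$. Section~\ref{sec:picard} treats Picard's approximate filter for bounded continuous outputs with a bounded diffusion coefficient.

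\subsection*{Notation and standing assumptions}
The Euclidean norm of a vector, tensor, or sequence is $|\cdot|$, and $\norm{\zeta}^2:=\E|\zeta|^2$. Limits and order symbols for random variables refer to this norm.

The probability space carries a group of measure preserving time shifts, and $U_t\zeta$ is the random variable $\zeta$ shifted by $t$. The processes $w$ and $y$ are defined on $\R$, with $w(0)=y(0)=0$ and $U_sw(t)=w(t+s)-w(s)$. The history of the system is a filtration $(\cA_t)_{t\in\R}$, where $\cA_t$ is the shift of $\cA_0$, and $\cA:=\bigvee_t\cA_t$ is independent of $w$. The processes $S_t=U_tS_0$, $b_t=U_tb_0$, and $a_t=U_ta_0$ are progressively measurable for this filtration and satisfy the following.
\begin{itemize}
\item[(A1)] The process $M_t:=S_t-S_0-\int_0^tb_s\,ds$, $t\ge0$, is a right-continuous square integrable $(\cA_t)$-martingale with predictable covariation $\int_0^ta_s\,ds$.
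\item[(A2)] All moments of $S_0$ are finite, $\E(|b_0|^4+|a_0|^2)<\infty$, and $\E|S_t-S_0|^4=O(t)$ as $t\downarrow0$.
\end{itemize}
The last condition follows from the others if $S$ is continuous or bounded. We write $\bar S_t:=t^{-1}\int_0^tS_s\,ds$ and $\Delta_j:=y(jh)-y((j-1)h)$.

For an interval $I$, the sigma algebra $\cF_I$ is generated by the increments of $y$ within $I$, and $\cG_I$ by the increments between points of $I\cap h\mathbb{Z}$. We abbreviate $\cF_t:=\cF_{(-\infty,t]}$ and $\cF:=\cF_{\R}$, and likewise for $\cG$. Finally,
\[
\delta\zeta:=\E(\zeta|\cF_0)-\E(\zeta|\cG_0)
\]
is an orthogonal projection. Note that $\cG$ and $\delta$ depend on $h$. By stationarity and martingale convergence, the limit \eqref{eq:loss} exists and $\ell(h)=\norm{\delta S_0}^2$.

\section{Background}\label{sec:background}

Bounded continuous functions of finitely many values of $y$ are dense in $L^2(\cF)$, and those involving only negative times are dense in $L^2(\cF_0)$. Since $y$ is continuous, it follows that $U_t$ is a strongly continuous group of isometries on $L^2(\cF)$, and that for fixed $\zeta\in L^2$,
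\begin{equation}\label{eq:strong}
\delta\zeta\to0\quad\text{and}\quad\E(\zeta|\cG)\to\E(\zeta|\cF)\qquad\text{as }h\to0 .
\end{equation}
As $\cF_0\subset\cA_0\vee\sigma(w)$ and $w$ is independent of $\cA$, we have
\begin{equation}\label{eq:tower}
\E(\zeta|\cF_0)=\E\big(\E(\zeta|\cA_0)\,\big|\,\cF_0\big)\qquad\text{for $\cA$-measurable }\zeta .
\end{equation}
Lebesgue's differentiation theorem and stationarity give $t^{-1}\int_0^tb_s\,ds\to b_0$. Hence
\begin{equation}\label{eq:drift}
\norm{S_t-S_0}^2=O(t),\qquad \E(S_t-S_0|\cA_0)=tb_0+o(t)\qquad\text{as }t\downarrow0 .
\end{equation}

Relative entropy is denoted by $D(\cdot\|\cdot)$ and conditional mutual information by $I(\cdot\,;\cdot|\cdot)$. We use their chain rules, convexity, and continuity along increasing sigma algebras. We also use the bound $I(\xi;\xi+N|\cH)\le\frac12\norm{\xi}^2$, where $N$ is standard Gaussian and independent of $\cH\vee\sigma(\xi)$, and the Donsker--Varadhan inequality
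\begin{equation}\label{eq:DV}
\int f\,d\mu\le D(\mu\|\nu)+\log\int e^f\,d\nu .
\end{equation}
Suppose that $\int e^{\ip{\lambda,x-m}}\nu(dx)\le e^{\sigma^2|\lambda|^2/2}$ for all vectors $\lambda$. Optimizing \eqref{eq:DV} over linear $f$ then gives
\begin{equation}\label{eq:mean}
\Big|\int x\,\mu(dx)-m\Big|^2\le2\sigma^2D(\mu\|\nu).
\end{equation}

The first lemma is standard, compare \cite{Zakai} by Zakai.

\begin{lma}\label{lma:sandwich}
Let $\eta$ be a random sequence with $\norm{\eta}<\infty$. Let $N$ be a sequence of independent standard Gaussian variables, with law $\gamma$, that is independent of $\cH\vee\sigma(\eta)$. Then for $\beta=\eta+N$,
\[
\tfrac12\norm{\E(\eta|\cH)}^2\le\E\,D\big(\law(\beta|\cH)\,\|\,\gamma\big)\le\tfrac12\norm{\E(\eta|\cH,\beta)}^2 .
\]
\end{lma}
\begin{proof}
Assume first that the sequences are finite. The lower bound is \eqref{eq:mean}. The conditional density of $\beta$ with respect to $\gamma$ is $p(x)=\E(e^{\ip{\eta,x}-|\eta|^2/2}|\cH)$, and Bayes' formula gives $\nabla\log p(\beta)=\E(\eta|\cH,\beta)$. The upper bound is therefore Gross's inequality $\int p\log p\,d\gamma\le\frac12\int|\nabla\log p|^2p\,d\gamma$, see \cite{Gross}. In general, apply this to the first $d$ coordinates and let $d\to\infty$. The upper bound only increases when we condition on all of $\beta$.
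\end{proof}

Let us describe the data that sampling discards. Fix an orthonormal basis $\{\psi_k\}$ of the functions with mean zero in $L^2(0,h;\R^r)$, and set
\[
\beta_j:=\Big(\int_{(j-1)h}^{jh}\ip{\psi_k(t-(j-1)h),dy(t)}\Big)_{k\ge1}=\eta_j+N_j ,
\]
where $\eta_j$ comes from $S$ and $N_j$ from $w$. For the Haar basis these are, up to scaling, the midpoint measurements with the linear interpolant removed that are used in \cite{Aalto1,Aalto2}. The pair $(\Delta_j,\beta_j)$ generates $\cF_{[(j-1)h,jh]}$. The $N_j$ are independent with law $\gamma$, and they are independent of $\cA\vee\cG$. For a sigma algebra $\cH$, define
\[
\cE(\cH):=\tfrac12\norm{\E(\eta_1|\cH)}^2=\frac12\int_0^h\norm{\E(S_t-\bar S_h|\cH)}^2dt .
\]
This quantity increases with $\cH$. The information that the discarded past carries about the next sample is
\[
J(h):=I(\Delta_1;\cF_0|\cG_0).
\]

The next lemma takes the place of a stability theorem for the filter. Its proof expands one relative entropy in two orders, as in the conservation law for directed information by Massey and Massey \cite{Massey}. The use of relative entropy to control output estimates without ergodicity is due to Clark, Ocone, and Coumarbatch \cite{COC}, who treated a wrong initial distribution.

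\begin{lma}\label{lma:balance}
There are numbers $K(h)=O(h^3)$ such that
\[
\cE(\cG)\le J(h)+K(h)\le\cE(\cF)\qquad\text{and}\qquad\cE(\cF_0)\le K(h)\le\cE(\cF_h).
\]
\end{lma}
\begin{proof}
Let $D_n$ be the relative entropy of the law of $(\Delta_j,\beta_j)_{j=1}^n$ with respect to $\law(\Delta_1,\dots,\Delta_n)\otimes\gamma^{\otimes n}$. Conditioning first on all the $\Delta_j$ gives
\[
D_n=\E\,D\big(\law(\beta_1,\dots,\beta_n|\cG_{[0,nh]})\,\|\,\gamma^{\otimes n}\big).
\]
By Lemma~\ref{lma:sandwich} and stationarity,
\begin{equation}\label{eq:first}
\sum_{j=0}^{n-1}\cE\big(\cG_{[-jh,(n-j)h]}\big)\le D_n\le n\,\cE(\cF).
\end{equation}
The left hand side divided by $n$ tends to $\cE(\cG)$ by martingale convergence.

The chain rule in the order $\Delta_1,\beta_1,\Delta_2,\beta_2,\dots$ and stationarity give $D_n=\sum_{j=0}^{n-1}(J_j+K_j)$, where
\[
J_j=I\big(\Delta_1;\cF_{[-jh,0]}\,\big|\,\cG_{[-jh,0]}\big),\qquad
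K_j=\E\,D\big(\law(\beta_1|\cF_{[-jh,0]},\Delta_1)\,\|\,\gamma\big).
\]
We have $J_j=I(\Delta_1;\cF_{[-jh,0]})-I(\Delta_1;\cG_{[-jh,0]})$. Both terms increase with $j$ and are at most $I(\Delta_1;\bar S_h)<\infty$, so $J_j\to J(h)$. By convexity $K_j$ increases to a limit, which we call $K(h)$. Dividing \eqref{eq:first} by $n$ proves the first pair of inequalities. The second pair follows from Lemma~\ref{lma:sandwich}, which gives $\cE(\cF_{[-jh,0]})\le K_j\le\cE(\cF_h)$.

It remains to bound $K(h)$. Replacing $\cF_{[-jh,0]}$ by $\cH:=\cA_0\vee\cF_0$ increases $K_j$. Given $\cH$, let $Q$ be the law of a Brownian motion on $[0,h]$ with the constant drift $S_0$. Under $Q$, the sequence $\beta_1$ has law $\gamma$ and is independent of $\Delta_1$. The chain rule and the innovation formula for the likelihood ratio \cite[Chapter~7]{LS} therefore give
\[
K(h)\le\E\,D\big(\law(y|_{[0,h]}\,|\cH)\,\|\,Q\big)=\frac12\int_0^h\norm{\pi_t}^2dt,\qquad
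\pi_t:=\E(S_t-S_0|\cH\vee\cF_t).
\]
The filtering equation \cite[Chapter~8]{LS} reads
\[
\pi_t=\int_0^t\E(b_s|\cH\vee\cF_s)\,ds+\int_0^t\Gamma_s\,d\nu_s ,
\]
where $\nu$ is the innovation Brownian motion and $\Gamma_s$ is the conditional covariance of $S_s-S_0$ given $\cH\vee\cF_s$. By (A2), $\norm{\Gamma_s}^2\le\E|S_s-S_0|^4=O(s)$. Hence $\norm{\pi_t}^2=O(t^2)$ and $K(h)=O(h^3)$.
\end{proof}

To pass from $J(h)$ to $\ell(h)$, we need an expansion for weak measurements that is uniform in the conditioning.

\begin{lma}\label{lma:weak}
Let $\xi$ be $\R^r$-valued with $\E|\xi|^p\le\E|S_0|^p$ for all $p\ge1$, and let $N$ be standard Gaussian and independent of $\cF_0\vee\sigma(\xi)$. Then as $t\downarrow0$, uniformly in $\xi$ and $h$,
\[
2I\big(\sqrt t\,\xi+N;\cF_0\,\big|\,\cG_0\big)=\big(1+O(t^{1/8})\big)\sum_{k=1}^3\frac{t^k}{k!}\norm{\delta(\xi^{\otimes k})}^2+O(t^4).
\]
\end{lma}
\begin{proof}
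We first truncate $\xi$. Put $Z=\sqrt t\,\xi+N$ and $E=\{|\xi|>t^{-1/4}\}$. The probability of $E$ is smaller than any power of $t$. By the chain rule,
\[
I(Z;\cF_0|\cG_0)=I(\xi;Z|\cG_0)-I(\xi;Z|\cF_0),
\]
and for $\cH=\cF_0$ or $\cG_0$,
\[
I(\xi;Z|\cH)=I(1_E;Z|\cH)+I(\xi;Z|\cH,1_E).
\]
The first term on the right is at most the entropy of $1_E$. The event $E$ contributes at most $\frac t2\E(|\xi|^21_E)$ to the second term, and the contribution of $E^c$ does not change if $Z$ is replaced by $\sqrt t\,\xi1_{E^c}+N$. Thus replacing $\xi$ by $\xi1_{E^c}$ changes the left hand side of the claim by $O(t^4)$. The same holds for the sum on the right, since $\delta$ is a contraction. So we may assume that $|\xi|\le t^{-1/4}$.

Let $\gamma_r$ be the law of $N$, and let $p$ and $\bar p$ be the conditional densities of $Z$ with respect to $\gamma_r$, given $\cF_0$ and $\cG_0$. They are conditional expectations of $\exp(\sqrt t\ip{\xi,x}-t|\xi|^2/2)$, so their logarithms are bounded in modulus by $t^{1/4}|x|+t^{1/2}$. By Taylor's formula,
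\[
2I(Z;\cF_0|\cG_0)=2\,\E\int\Big(p\log\frac p{\bar p}-p+\bar p\Big)d\gamma_r=\E\int\frac{(p-\bar p)^2}{p^*}\,d\gamma_r ,
\]
where $p^*$ lies between $p$ and $\bar p$. For $|x|\le t^{-1/8}$ we have $p^*=1+O(t^{1/8})$. For other $x$, the integrand is at most a constant times $e^{3|x|}$, with or without the denominator, and this region contributes $O(t^4)$.

Finally, let $\mu$ be the difference of the two conditional laws of $\xi$. A Gaussian integral gives
\[
\int(p-\bar p)^2d\gamma_r=\iint e^{t\ip{u,v}}\mu(du)\mu(dv)=\sum_{k\ge1}\frac{t^k}{k!}\big|\delta(\xi^{\otimes k})\big|^2 .
\]
As $t|\xi|^2\le1$, the terms with $k\ge4$ have total expectation at most $t^4\E|\xi|^8$.
\end{proof}

\begin{prop}\label{prop:Jl}
As $h\to0$, it holds that $2J(h)=(1+o(1))\,h\,\ell(h)+o(h^3)$.
\end{prop}
\begin{proof}
Lemma~\ref{lma:weak} with $t=h$, $\xi=\bar S_h$, and $N=w(h)/\sqrt h$ expands $2J(h)$. We treat the three terms of the sum.

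By \eqref{eq:tower}, \eqref{eq:drift}, and \eqref{eq:strong}, we have $\delta\bar S_h=\delta S_0+\frac h2\delta b_0+o(h)=\delta S_0+o(h)$. So the first term is $(1+o(1))h\ell(h)+o(h^3)$. Since $\bar S_h^{\otimes3}\to S_0^{\otimes3}$, the third term is $o(h^3)$ by \eqref{eq:strong}.

For the second term this argument would only give $o(h^2)$. We use instead a longer window, in which second moments are easier to see. Let $m=\lceil h^{-1/3}\rceil$ and $L=mh$. By the chain rule and stationarity,
\begin{equation}\label{eq:window}
I(y(L);\cF_0|\cG_0)\le I(\Delta_1,\dots,\Delta_m;\cF_0|\cG_0)=\sum_{j=0}^{m-1}I(\Delta_{j+1};\cF_0|\cG_{jh})\le mJ(h).
\end{equation}
Lemma~\ref{lma:weak} with $t=L$ and $\xi=\bar S_L$ now gives, for small $h$,
\begin{equation}\label{eq:second}
\norm{\delta(\bar S_L^{\otimes2})}^2\le8mJ(h)/L^2+O(L^2).
\end{equation}
To return to the short window, write $\bar S_t=S_0+B+\bar M$, where $B$ and $\bar M$ are the averages of $\int_0^sb$ and $M_s$ over $s\in[0,t]$. Then $\E|B|^4=O(t^4)$, $\E(\bar M|\cA_0)=0$, and $\E(|\bar M|^2|\cA_0)\le\E(\int_0^t\tr a_s\,ds|\cA_0)$. It follows that
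\[
\big|\E(\bar S_t^{\otimes2}-S_0^{\otimes2}|\cA_0)\big|\le2\,\E\Big(|S_0||B|+|B|^2+\int_0^t\tr a_s\,ds\,\Big|\,\cA_0\Big),
\]
which is $O(t)$ in $L^2$ by (A2). Using this for $t=h$ and $t=L$, we get $\delta(\bar S_h^{\otimes2}-\bar S_L^{\otimes2})=O(L)$ from \eqref{eq:tower}. Together with \eqref{eq:second}, this yields
\[
h^2\norm{\delta(\bar S_h^{\otimes2})}^2\le\frac{16}mJ(h)+O(h^{10/3}).
\]
Since $m\to\infty$, the term containing $J(h)$ is absorbed in the left hand side of the expansion.
\end{proof}

\section{Convergence results in steady state}\label{sec:results}

\subsection{The exact limit}

Recall that $\check S_t=\E(S_t|\cF)=U_t\check S_0$. We call the smoother \emph{differentiable} if $V:=\lim_{t\to0}(\check S_t-\check S_0)/t$ exists in $L^2$. This means that $\check S_0$ is in the domain of the skew-adjoint generator $G$ of $U_t$ on $L^2(\cF;\R^r)$. By the spectral theorem and Fatou's lemma, it is equivalent to $\norm{\check S_t-\check S_0}=O(t)$ as $t\downarrow0$. Denote by $\rho:=\norm{S_0-\E(S_0|\cF_0)}$ the steady-state error of the continuous-time filter.

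\begin{thm}\label{thm:main}
Assume {\rm(A1)} and {\rm(A2)}. Then $\ell(h)=O(h)$, and the following hold as $h\to0$.
\begin{itemize}
\item[(i)] If the smoother is differentiable, then
\[
\frac{\ell(h)}{h^2}\to\kappa=\frac1{12}\norm{V-\E(V|\cF_0)}^2 .
\]
Moreover, $\kappa>0$ if and only if $\rho>0$.
\item[(ii)] If the smoother is not differentiable, then $\ell(h)/h^2\to\infty$.
\end{itemize}
\end{thm}
\begin{proof}
By Lemma~\ref{lma:balance} and \eqref{eq:drift}, $J(h)\le\cE(\cF)=O(h^2)$. Proposition~\ref{prop:Jl} then gives $\ell(h)=O(h)$.

(i) Let $\cH\subset\cF$. Conditioning first on $\cF$ shows that
\[
\E(S_t-\bar S_h|\cH)=(t-h/2)\,\E(V|\cH)+o(h),
\]
uniformly in $t\in[0,h]$ and in $\cH$. Hence, again uniformly in $\cH$,
\[
\cE(\cH)=\frac{h^3}{24}\norm{\E(V|\cH)}^2+o(h^3).
\]
We have $\E(V|\cG)\to V$ by \eqref{eq:strong}, and $\norm{\E(V|\cF_h)}=\norm{\E(U_{-h}V|\cF_0)}\to\norm{\E(V|\cF_0)}$. So in both parts of Lemma~\ref{lma:balance} the upper and lower bounds agree up to $o(h^3)$. Subtracting them gives
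\[
J(h)=\frac{h^3}{24}\Big(\norm V^2-\norm{\E(V|\cF_0)}^2\Big)+o(h^3)=\frac\kappa2h^3+o(h^3),
\]
and the limit follows from Proposition~\ref{prop:Jl}.

If $\rho=0$, then $\check S_t=S_t$ is $\cF_t$-measurable. The left derivative $V$ is then $\cF_0$-measurable, and $\kappa=0$. Conversely, let $\kappa=0$. Then $\check S_0-\check S_{-t}=\int_{-t}^0U_sV\,ds$ is $\cF_0$-measurable for $t>0$. Therefore
\[
\norm{\check S_0-\E(\check S_0|\cF_0)}=\norm{\check S_{-t}-\E(\check S_{-t}|\cF_0)}=\norm{\check S_0-\E(\check S_0|\cF_t)},
\]
and the right hand side tends to zero as $t\to\infty$. Thus $e:=S_0-\E(S_0|\cF_0)$ equals $S_0-\check S_0$, which is orthogonal to $y(t)$. For $t>0$ it is also independent of $w(t)$. Hence $\E\ip{e,\bar S_t}=0$, and letting $t\downarrow0$ gives $\rho^2=\E\ip{e,S_0}=0$.

(ii) Consider the least squares slope of $S$ on one sampling interval,
\[
X_h:=\frac{12}{h^3}\int_0^h(t-h/2)\,S_t\,dt .
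\]
By \eqref{eq:drift}, $\norm{X_h}=O(h^{-1/2})$. The Cauchy--Schwarz inequality gives $\norm{\E(X_h|\cG)}^2\le24h^{-3}\cE(\cG)$. By Lemma~\ref{lma:balance} and Proposition~\ref{prop:Jl}, there is therefore a constant $c_1$ such that for small $h$,
\begin{equation}\label{eq:slope}
\norm{\E(X_h|\cG)}^2\le c_1\big(1+\ell(h)/h^2\big).
\end{equation}

Suppose that $\ell(h)/h^2$ is bounded along a sequence $h\to0$, so that $\norm{\E(X_h|\cG)}\le c_2$ along it. We show that the smoother is differentiable. Take
\[
\Phi=\varphi\Big(\int\ip{g_1,dy},\dots,\int\ip{g_k,dy}\Big),\qquad g_i\in C_c^\infty(\R;\R^r),\quad\varphi\in C_b^\infty(\R^k;\R^r).
\]
Such variables form a dense subspace of $L^2(\cF;\R^r)$ that is invariant under $U_t$ and lies in the domain of $G$. Hence they form a core for $G$. Replacing each $g_i$ by its averages over the sampling intervals shows that $\norm{\Phi-\E(\Phi|\cG)}=O(h)$. Along the sequence, we get
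\[
|\E\ip{\Phi,X_h}|\le\big|\E\ip{\Phi,\E(X_h|\cG)}\big|+\norm{\Phi-\E(\Phi|\cG)}\norm{X_h}\le c_2\norm\Phi+O(h^{1/2}).
\]
On the other hand, $\E\ip{\Phi,S_t}=\E\ip{U_{-t}\Phi,\check S_0}$ is differentiable in $t$, and so $\E\ip{\Phi,X_h}\to-\E\ip{G\Phi,\check S_0}$. Thus $|\E\ip{G\Phi,\check S_0}|\le c_2\norm\Phi$ on a core. This puts $\check S_0$ in the domain of $G^*=-G$.
\end{proof}

\begin{rmk}\label{rmk:V}
In case (i), \eqref{eq:tower} and \eqref{eq:drift} give $\E(V|\cF_0)=\E(b_0|\cF_0)$. If $M=0$, then $V=\E(b_0|\cF)$ and
\[
12\kappa=\norm{b_0-\E(b_0|\cF_0)}^2-\norm{b_0-\E(b_0|\cF)}^2 .
\]
For a differentiable output, the cost of sampling is thus determined by the advantage of smoothing over filtering in estimating the derivative.
\end{rmk}

\subsection{Continuous outputs and finite Markov chains}

The output itself is not differentiable unless $M=0$, but its smoother often is. In case (i) below, the reason is that information arrives at a finite rate, which limits the drift that the measurements can reveal in a continuous martingale. This principle is known from the theory of enlargement of filtrations, see \cite{ADI} by Ankirchner, Dereich, and Imkeller.

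\begin{thm}\label{thm:smooth}
Assume {\rm(A1)}, {\rm(A2)}, and one of the following:
\begin{itemize}
\item[(i)] $S$ is continuous and $a_0\le qI$ almost surely for a constant $q>0$;
\item[(ii)] $S_t=f(z(t))$, where $z$ is a stationary Markov chain with finitely many states.
\end{itemize}
Then the smoother is differentiable and $\ell(h)=\kappa h^2+o(h^2)$. In case {\rm(i)},
\[
\kappa\le\frac1{12}\Big(\sqrt q\,\rho+\norm{b_0-\E(b_0|\cF_0)}\Big)^2 .
\]
\end{thm}
\begin{proof}
(i) We claim that for every $t>0$,
\begin{equation}\label{eq:enlarge}
\norm{\E(M_t|\cA_0\vee\cF)}\le\sqrt q\,\rho\,t .
\end{equation}
For $0\le j<n$, put $d_j=M_{(j+1)t}-M_{jt}$ and $m_j=\E(d_j|\cA_{jt}\vee\cF_{[0,nt]})$. Regard $m_j$ as a function of the history of the system and of the measurement path, and let
\[
F=\frac1{qt}\sum_{j=0}^{n-1}\Big(\ip{m_j,d_j}-\tfrac12|m_j|^2\Big).
\]
For a fixed measurement path, $m_j$ is $\cA_{jt}$-measurable. Since $M$ is continuous with $a\le qI$, the exponential supermartingale inequality shows that $e^F$ has expectation at most one under the product of the laws of the system and the measurement. By \eqref{eq:DV} and Duncan's theorem \cite{Duncan},
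\[
\frac1{2qt}\sum_{j=0}^{n-1}\norm{m_j}^2=\E F\le I(\cA;\cF_{[0,nt]})=\frac12\int_0^{nt}\norm{S_s-\E(S_s|\cF_{[0,s]})}^2ds .
\]
The last integrand tends to $\rho^2$ as $s\to\infty$. By stationarity, $\norm{m_j}=\norm{\E(M_t|\cA_0\vee\cF_{[-jt,(n-j)t]})}$. Dividing by $n$ and using martingale convergence proves \eqref{eq:enlarge}.

Now $\check S_t-\check S_0=\E(\int_0^tb_s\,ds+M_t|\cF)$ is $O(t)$, so the smoother is differentiable. Also $\norm{V-\E(b_0|\cF)}\le\sqrt q\,\rho$. Applying the contraction $\zeta\mapsto\zeta-\E(\zeta|\cF_0)$ gives the bound for $\kappa$.

(ii) Let $c=\max|f|$, $0<t\le1$, $E=\{z(t)\ne z(0)\}$, and $\zeta=(z(0),z(1))$. Then $|\check S_t-\check S_0|\le2c\,\PP(E|\cF)$. Since $\zeta$ takes finitely many values, $\PP(E|\zeta)\le c't$ for a constant $c'$. Let $\mu$ and $\mu_E$ be the laws of $y|_{[0,1]}$ given $\zeta$, and given $\zeta$ and $E$. By the Markov property and Bayes' formula,
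\[
\PP(E|\cF,\zeta)=\PP(E|\cF_{[0,1]},\zeta)=\PP(E|\zeta)\,\frac{d\mu_E}{d\mu}.
\]
Both laws are mixtures of Wiener measures with deterministic drifts bounded by $c$. For two such drifts $g_1$ and $g_2$, the corresponding measures satisfy $\int(d\mu_1/d\mu_2)^2d\mu_2=\exp\int_0^1|g_1-g_2|^2\le e^{4c^2}$. This functional is jointly convex, so $\int(d\mu_E/d\mu)^2d\mu\le e^{4c^2}$. Thus $\norm{\PP(E|\cF)}\le\norm{\PP(E|\cF,\zeta)}=O(t)$.

In both cases Theorem~\ref{thm:main} completes the proof.
\end{proof}

\begin{exm}
Consider the system $dz=Az\,dt+B\,du$, $S_t=Cz(t)$, of \cite{Aalto2}. Here $u$ is a finite-dimensional Brownian motion, $B$ maps into the domain of $A$, and $C$ is an admissible observation operator. Assume that $e^{At}$ is exponentially stable and that $z$ is the stationary solution. By admissibility, $g(t)=Ce^{At}B$ belongs to $H^1(0,\infty)$. Theorem~\ref{thm:smooth}(i) applies with $b_t=\int_{-\infty}^tg'(t-s)\,du(s)$ and $M_t=CBu(t)$. If $P_h$ and $P$ are the steady-state error covariances of the two filters, then
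\[
\tr\big(C(P_h-P)C^*\big)=\kappa h^2+o(h^2).
\]

For the scalar system $dS=-\alpha S\,dt+\sqrt q\,du$, put $\lambda=\sqrt{\alpha^2+q}$. The smoother has spectral density $q^2(\omega^2+\alpha^2)^{-1}(\omega^2+\lambda^2)^{-1}$, so $\norm V^2=(\lambda-\alpha)^2(\lambda+\alpha)/2$. By Remark~\ref{rmk:V}, $\norm{\E(V|\cF_0)}^2=\alpha(\lambda-\alpha)^2/2$. Thus $\kappa=\lambda(\lambda-\alpha)^2/24$.
\end{exm}

\begin{exm}
Let $z$ be a stationary solution of the Navier--Stokes equations on the two-dimensional torus, with any positive viscosity. Let the forcing be additive, white in time, and smooth with mean zero in space. Let $S_t$ consist of the velocities at finitely many points, an observation that is unbounded on the energy space. All Sobolev norms of $z(t)$ have moments of all orders \cite[Chapter~2]{KS}, so the same is true of $S_0$ and $b_0$. The matrix $a_0$ is constant. Hence $\ell(h)=\kappa h^2+o(h^2)$. The forcing may be degenerate, and the stationary measure need not be unique.
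\end{exm}

\subsection{Outputs with jumps}

Continuity cannot be dropped from Theorem~\ref{thm:smooth}(i), and the exponent in the general bound $\ell(h)=O(h)$ cannot be improved. The obstruction is a system that remembers when it jumped and later reveals this time in its output.

\begin{thm}\label{thm:jump}
There is an $\R^3$-valued output satisfying {\rm(A1)} and {\rm(A2)}, with $S$, $b$, and $a$ bounded, such that $\ell(h)\ge c\,h/\log^4(1/h)$ for some $c>0$ and all small $h$.
\end{thm}
\begin{proof}
Draw an integer $\mathbf k\ge1$ with $\PP(\mathbf k=k)$ proportional to $k^{-2}$. Given $\mathbf k=k$, divide $\R$ into cycles of length $L_k=k^2+2$, with a uniformly distributed phase. For each cycle draw an independent $\tau$, uniform on $[0,2]$. Let $d_1,\dots,d_k$ be the first binary digits of $\tau$ if $\tau<1$, and zeros otherwise. With time $t$ counted from the start of the cycle, the components of $S$ are as follows.
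\begin{itemize}
\item The first is $\sin(2\pi t/L_k)$.
\item The second is zero if $\tau\ge1$. Otherwise it jumps from $0$ to $1$ at time $\tau$, returns linearly to zero during $[1,2]$, and stays there.
\item The third is zero on $[0,2]$. On the $i$th of the following $k$ slots of length $k$, it is $d_i\sin(\pi s/k)$, where $s$ is the time from the start of the slot.
\end{itemize}
This process is stationary. Let $\cA_t$ be generated by $\mathbf k$, the phase, and the past of $S$. The jump intensity is at most one, and the slopes are bounded. So $S$, $b$, and $a$ are bounded.

Let $h$ be small. The first component of $\Delta_j$ is a nonzero sinusoid in $j$, with frequency $2\pi h/L_{\mathbf k}\in(0,\pi)$, plus independent noise. By the law of large numbers, its Fourier averages at the countably many possible frequencies determine $\mathbf k$ and the phase. These are therefore $\cG$-measurable.

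Given $\mathbf k=k$, the increment of the third component of $y$ between the grid points nearest to the ends of the $i$th slot is $2kd_i/\pi+O(1)$ plus Gaussian noise with variance at most $k+1$. Decode $d_i$ by comparing this increment with $k/\pi$. Given $\cA$, the probability of any decoding error in a cycle is at most $ke^{-c_3k}$ for large $k$. Choose $k=\lceil c_4\log(1/h)\rceil$, with $c_4$ so large that this probability is at most $h^2$ and $2^{-k}\le h/16$.

Let $E\in\cG$ be the event that $\mathbf k=k$, that the interval $[0,h]$ lies within the first unit of time of a cycle, and that the decoded instant of the jump of this cycle lies in $[3h/8,5h/8]$. Let $E'\subset E$ be the part on which the decoding is correct. A correctly decoded jump in $[7h/16,9h/16]$ satisfies the last condition. Hence
\[
\PP(E')\ge\PP(\mathbf k=k)\,\frac{1-h}{L_k}\cdot\frac h{16}\,(1-h^2),\qquad
\PP(E\setminus E')\le\PP(\mathbf k=k)\,\frac{h^2}{L_k}.
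\]
For small $h$, it follows that $\PP(E)\le2\PP(E')$ and $\PP(E')\ge c_5hk^{-4}$.

Let $X$ be the second component of the slope $X_h$. On $E$, the second component of $S$ is nondecreasing on $[0,h]$, so $X\ge0$. On $E'$ it jumps at some $s\in[h/4,3h/4]$, so $X=6s(h-s)/h^3\ge1/h$. Therefore
\[
\norm{\E(X_h|\cG)}^2\ge\frac{\big(\E(X1_E)\big)^2}{\PP(E)}\ge\frac{\PP(E')}{2h^2}\ge\frac{c_5}{2hk^4}.
\]
The claim follows from \eqref{eq:slope}, whose proof used only (A1) and (A2).
\end{proof}

\section{Approximate discretization}\label{sec:picard}

Computing $\hat S_{T,n}$ requires the joint law of the integrals of $S$ over the sampling intervals. Picard's filter \cite{Picard} replaces each integral by $h$ times the value at the left endpoint. Its model for the samples is
\[
\Delta_j':=hS_{(j-1)h}+w(jh)-w((j-1)h),
\]
and its estimate at time $jh$ is $\tilde S_j:=\phi_j(\Delta_1,\dots,\Delta_j)$, where
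\[
\phi_j(x):=\E\big(S_{jh}\mid(\Delta_1',\dots,\Delta_j')=x\big).
\]
So a filter for the approximate model is applied to the true data. The modelling error is repeated at every step, and we have no stability assumption to damp it. Nevertheless, to leading order its only effect on the time-averaged error is a shift by half a step.

\begin{thm}\label{thm:picard}
Assume {\rm(A1)} and {\rm(A2)}, that $S$ is continuous and bounded, and that $a_0\le qI$ for a constant $q$. Let $\theta\in[0,1]$. Then both the upper and the lower limit, as $n\to\infty$, of
\[
\frac1n\sum_{j=0}^{n-1}\norm{\tilde S_j-\E\big(S_{(j+\theta)h}\,\big|\,\cF_{[0,jh]}\big)}^2
\]
are equal to
\[
\Big(\kappa+\big(\theta-\tfrac12\big)^2\norm{\E(b_0|\cF_0)}^2\Big)h^2+o(h^2)\qquad\text{as }h\to0 .
\]
\end{thm}

\noindent The case $\theta=0$ compares Picard's filter with $\hat S(jh)$. For $\theta=\frac12$ the constant is $\kappa$. No function of the samples up to time $jh$ has a smaller constant, because $\norm{\delta S_{\theta h}}^2=\kappa h^2+o(h^2)$, as the proof shows.

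\begin{proof}
Let $P_n$ and $Q_n$ be the laws of $(\Delta_j/\sqrt h)_{j=1}^n$ and $(\Delta_j'/\sqrt h)_{j=1}^n$. The main task is to show that
\begin{equation}\label{eq:PQ}
D(P_n\|Q_n)\le n\cdot o(h^3),\qquad\text{uniformly in }n .
\end{equation}

\emph{Step 1: decomposition of the output.} Introduce an auxiliary measurement $dy^\circ=S_t\,dt+dw^\circ$, where $w^\circ$ is an independent two-sided Brownian motion with covariance $\frac13I$ per unit time. Let $\cF^\circ$ be generated by all of $y^\circ$, and let $\cB_t=\cA_t\vee\cF^\circ$. Applying \eqref{eq:enlarge} to $\sqrt3\,y^\circ$ gives
\[
\norm{\E(M_t-M_s|\cB_s)}\le c\,(t-s),\qquad0\le s<t .
\]
Therefore the functional $g\mapsto\E\int_0^T\ip{g,dM}$ on $(\cB_t)$-predictable step processes is bounded in $L^2(dt\otimes\PP)$, for every $T$. The Riesz theorem gives a predictable, locally square integrable $v$ such that $M_t^*:=M_t-\int_0^tv_s\,ds$ is a $(\cB_t)$-martingale. It is continuous and has the same quadratic covariation as $M$. Thus
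\[
S_t=S_0+\Lambda_t+M_t^*,\qquad\Lambda_t:=\int_0^t(b_s+v_s)\,ds .
\]
Uniqueness of this decomposition gives $\Lambda_{s+t}-\Lambda_s=U_s\Lambda_t$. The map $t\mapsto\Lambda_t\in L^2$ is differentiable almost everywhere. Shifting a point of differentiability to zero gives
\begin{equation}\label{eq:Lambda}
\Lambda_t=t\Lambda'+o(t)\qquad\text{as }t\downarrow0,\text{ for some }\Lambda'\in L^2 .
\end{equation}

\emph{Step 2: the modelling error.} For $1\le j\le n$, define
\[
\xi_j:=\sqrt h\,U_{(j-1)h}\bar S_h,\qquad
\chi_j:=\sqrt h\,S_{(j-1/2)h}-\xi_j=\sqrt h\int_{(j-1)h}^{jh}k(t-(j-1)h)\,dS_t ,
\]
where $k(t)=1_{\{t\le h/2\}}-1+t/h$. Note that $|k|\le\frac12$ and $\int_0^hk=0$. For an independent standard Gaussian $N$ in $\R^{nr}$, the law of $\xi+N$ is $P_n$. By stationarity, the law of $\xi+\chi+N$ is $Q_n$.

Split $\chi=\chi^\Lambda+\chi^*$ according to Step~1. From \eqref{eq:drift} and \eqref{eq:Lambda},
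\[
\norm\chi^2=n\cdot O(h^2),\qquad\norm{\chi^\Lambda}^2=n\cdot o(h^3).
\]
For $\lambda\in\R^{nr}$, the stochastic integral $\ip{\lambda,\chi^*}$ has quadratic variation at most $qh^2|\lambda|^2/4$. Since $\cF^\circ\subset\cB_0$, this gives
\begin{equation}\label{eq:subg}
\E\big(e^{\ip{\lambda,\chi^*}}\,\big|\,\cF^\circ\big)\le e^{qh^2|\lambda|^2/8}.
\end{equation}

\emph{Step 3: proof of \eqref{eq:PQ}.} Write $N=N^0+N^1+N^2$, where $N^0$ consists of the increments of $w^\circ$ divided by $\sqrt h$. The vectors $N^1$ and $N^2$ have the same law as $N^0$ and are independent of each other and of everything else. For $s\in[0,1]$, put
\[
Y_s:=s\chi+N^1,\qquad Z_s:=\xi+N^0+Y_s .
\]
Then $Z_s$ is measurable with respect to $\cF^\circ\vee\sigma(Y_s)$. We bound a conditional mean by a mutual information, in the manner of Xu and Raginsky \cite{XR}. By \eqref{eq:mean} and \eqref{eq:subg},
\[
\norm{\E(\chi^*|\cF^\circ,Y_s)}^2\le\frac{qh^2}2\,I(\chi^*;Y_s|\cF^\circ)\le\frac{qh^2}2\,I(\chi;Y_s|\cF^\circ)\le\frac{3qh^2}4\norm\chi^2=n\cdot O(h^4).
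\]
It follows that $\norm{\E(\chi|Z_s)}^2\le n\cdot o(h^3)$, uniformly in $s$ and $n$.

For a smooth test function $f$ we have $\frac d{ds}\E f(Z_s)=\E\ip{\nabla f(Z_s),\E(\chi|Z_s)}$. So the laws of $Z_s$ solve the continuity equation with velocity field $\E(\chi|Z_s=\cdot)$. Along such a curve, the speed in the quadratic Wasserstein metric $W_2$ is at most the $L^2$ norm of the velocity field \cite[Theorem~8.3.1]{AGS}. Hence
\[
W_2(\law Z_0,\law Z_1)^2\le\int_0^1\norm{\E(\chi|Z_s)}^2ds\le n\cdot o(h^3).
\]
Now $P_n$ and $Q_n$ are the laws of $Z_0+N^2$ and $Z_1+N^2$. The relative entropy between the laws of $x+N^2$ and $x'+N^2$ is $\frac32|x-x'|^2$. Joint convexity, applied to an optimal coupling, gives $D(P_n\|Q_n)\le\frac32W_2(\law Z_0,\law Z_1)^2$. This proves \eqref{eq:PQ}.

\emph{Step 4: conclusion.} Let $|S|\le c_S$ and $\hat m_j:=\E(U_{jh}\bar S_h|\cG_{[0,jh]})$. Given the first $j$ coordinates, the next one has mean $\sqrt h\,\hat m_j$ under $P_n$ and mean $\sqrt h\,\tilde S_j$ under $Q_n$. Under $Q_n$ it is conditionally the sum of a standard Gaussian vector and an independent vector bounded by $\sqrt h\,c_S$. By Hoeffding's lemma, \eqref{eq:mean} applies with $\sigma^2=1+hc_S^2$. The chain rule and \eqref{eq:PQ} then give, uniformly in $n$,
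\begin{equation}\label{eq:close}
\frac1n\sum_{j=0}^{n-1}\norm{\tilde S_j-\hat m_j}^2\le\frac{2(1+hc_S^2)}{nh}\,D(P_n\|Q_n)=o(h^2).
\end{equation}
By stationarity, martingale convergence, and orthogonality,
\[
\lim_{j\to\infty}\norm{\E(S_{(j+\theta)h}|\cF_{[0,jh]})-\hat m_j}^2=\norm{\delta S_{\theta h}}^2+\norm{\E(S_{\theta h}-\bar S_h|\cG_0)}^2 .
\]
From \eqref{eq:strong}--\eqref{eq:drift} we get $\delta S_{\theta h}=\delta S_0+o(h)$ and
\[
\E(S_{\theta h}-\bar S_h|\cG_0)=\big(\theta-\tfrac12\big)h\,\E(b_0|\cF_0)+o(h).
\]
Since $\norm{\delta S_0}^2=\kappa h^2+o(h^2)$ by Theorem~\ref{thm:smooth}, the result follows from \eqref{eq:close} and the triangle inequality.
\end{proof}

\section{Discussion}\label{sec:discussion}

For stationary outputs satisfying (A1) and (A2), whether the steady-state cost of sampling is of order $h^2$ is decided by the regularity of the smoother. When it is, the constant is given by \eqref{eq:main}. For the output estimate of such systems, this settles the long time question of \cite{Aalto2} without Riccati equations, which nonlinear systems do not have. The state space and the observation operator enter only through the coefficients $b$ and $a$ and the measurement itself.

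The restriction to the measured quantity cannot be removed under these assumptions. Let $\xi_k$ be independent and uniform on $\{0,1\}$, let $\phi_k$ be independent uniform phases, and put
\[
S_t=\sum_{k\ge1}4^{-k}\xi_k\cos(2^{k+1}\pi t+\phi_k).
\]
This output is bounded and has a bounded derivative, so Theorem~\ref{thm:smooth} applies. The continuous past determines every $\xi_k$. For $h=2^{-m}$, however, the terms with $k\ge m$ integrate to zero over each sampling interval. For the constant state variable $\zeta=\sum_kc_k\xi_k$ with $\sum_k|c_k|<\infty$, we get $\norm{\delta\zeta}^2\ge\frac14\sum_{k\ge m}c_k^2$. This can tend to zero more slowly than any power of $h$. A steady-state rate for the whole state therefore requires further hypotheses.

Some cases remain open. For continuous outputs with an unbounded diffusion coefficient, Theorem~\ref{thm:main} holds, but we have not determined when the smoother is differentiable. The independence of the system and the measurement noise is used in Lemma~\ref{lma:balance}, so correlated noise and feedback are not covered. Finally, Theorem~\ref{thm:picard} accounts for the quadrature error in the measurement model, while the law of the output at the grid points is kept exact. It does not cover a numerical scheme for the dynamics.

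\end{document}
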